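# All Stationary Points Are Accurate: Iterative Reweighting from Any Starting Point for Sparse, Well-Conditioned Gaussian Models with Smoothed ℓ_p Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iteratively reweighted ℓ₁ methods for nonconvex regularized log-determinant problems are designed to find stationary points. We bound the error of all such points, on the whole positive definite cone and without side constraints. Consider $m$ samples from an $n$-dimensional Gaussian model whose precision matrix has eigenvalues bounded away from zero and infinity, $s$ nonzero entries, and at most $d$ of them per row. Let $m\gtrsim d^2\log n$. For suitably tuned log-sum and smoothed $\ell_p$ penalties, with high probability every stationary point has squared error $O(s\log(n+m)/m)$ in a spectrally capped Frobenius loss. The error has the oracle order $s/m$ when the nonzero entries are not too small. For smoothed $\ell_p$ penalties, a global Łojasiewicz-type inequality shows that damped inexact reweighting reaches this accuracy from every starting point at a dimension-free linear rate. Under additional row-sum and signal-strength conditions the stationary point is unique, and reweighting with exact subproblem solutions and a suitable smoothing schedule converges to the global minimizer of the unsmoothed $\ell_p$ problem. In contrast, bounded penalties such as SCAD and MCP have local minimizers with error of order $n$ when $n$ is sufficiently large relative to $m$, even for independent variables.

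**Keywords:** Inverse covariance matrix estimation, Nonconvex regularization, Iterative reweighting, Global Łojasiewicz inequality

## 1 Introduction

The zeros of a Gaussian precision matrix $\Theta=\Sigma^{-1}$ determine the conditional independence graph of the model. Given independent samples $y_1,\dots,y_m\sim\mathcal N(0,\Sigma)$ in $\mathbb R^n$, $n\ge2$, a sparse estimate of $\Theta$ is usually computed from $S=m^{-1}\sum_ay_ay_a^T$ by regularized maximum likelihood. The $\ell_1$ penalty [2] gives a convex problem but shrinks large entries. This bias motivates nonconvex penalties such as SCAD [3], MCP [4], log-sum [5] and $\ell_p$ [6]. They lead to

$$\min_{X\succ0}\ F(X)=f(X)+\rho\sum_{ij}\phi(|X_{ij}|),\qquad f(X)=\operatorname{tr}(SX)-\log\det X. \tag{$\mathcal P$}$$

Yang, Wei and Yamashita [1] solve $(\mathcal P)$ by DIIR-QUIC, a damped inexact reweighting method built on QUIC [7]. Their analysis concerns convergence to some stationary point, and their linear rate is asymptotic and assumes a Kurdyka–Łojasiewicz exponent of $1/2$. It does not say whether the limit is close to $\Theta$, whether it is a global minimizer, or how many iterations are needed. We answer these questions under the following assumptions.

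**Assumption 1.1 (Model).** *We have $\kappa^{-1}I\preceq\Theta\preceq\kappa I$. The support $\mathcal A$ of $\Theta$, diagonal included, has $s$ entries and at most $d$ in each row. The number $M\ge1$ satisfies $\max_i\sum_j|\Theta_{ij}|\le M$.*

One can always take $M=\kappa\sqrt d$.

**Assumption 1.2 (Penalty).** *We have $\phi\in\mathcal C^1([0,\infty))$ and $\phi(0)=0$. The weight function $w=\rho\phi'$ is nonincreasing, and $\lambda:=w(0)>0$. For some $\varepsilon>0$ and $p\in[0,1)$, the function $(t+\varepsilon)^{1-p}w(t)$ is nondecreasing.*

The two main examples are the log-sum penalty $\phi(t)=\log(1+t/\varepsilon)$, with $p=0$, and the smoothed $\ell_p$ penalty $\phi(t)=(t+\varepsilon)^p-\varepsilon^p$, with $p>0$. Up to a constant, the latter gives the perturbed $\ell_p$ objective of [1]. In both cases $w(t)=\lambda(1+t/\varepsilon)^{p-1}$.

**Assumption 1.3 (Tuning).** *Let $\nu=\max\{n,m\}$ and $\sigma=\sqrt{(\log\nu)/m}$. For a sufficiently large constant $C_0=C_0(\kappa,p)$,*

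$$C_0\sigma\le\lambda\le\frac1{C_0d},\qquad \varepsilon\ge C_0M\lambda .$$

Such parameters exist as soon as $m\gtrsim d^2\log n$.

Earlier statistical guarantees select a particular solution or restrict the feasible set. Lam and Fan [8] show that an accurate local minimizer exists when $m$ is at least of order $s\log n$. Fan, Xue and Zou [9] show that reweighting finds the oracle estimator from an accurate initial point. Sun, Tan, Liu and Zhang [10] obtain the oracle rate for the reweighted sequence started at the graphical lasso, with a sample size of at least the total number of edges times $\log n$.

The closest results are those of Loh and Wainwright. In [11] they bound the error of all stationary points, under an $\ell_1$-type side constraint and with $m\gtrsim s\log n$. In [12] they prove uniqueness and support recovery with $m\gtrsim d^2\log n$, under a spectral norm constraint that makes the objective convex on the feasible set. Both constraints must be chosen so that the unknown $\Theta$ is feasible, and neither is present in $(\mathcal P)$. Without them even the existence of a minimizer depends on the growth of $\phi$; see Carter [13].

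Two difficulties arise when $m\ll n$. First, $S$ is singular and the curvature of $f$ vanishes at infinity. The usual noise bound $|\langle S-\Sigma,\Delta\rangle|\le\|S-\Sigma\|_\infty\|\Delta\|_1$ grows linearly in $\Delta$, so a sublinear penalty cannot absorb it. Second, the Frobenius error is not small when $m\ll s$, so the analysis cannot be confined to a region where $f$ is strongly convex.

We measure the error by

$$\mathcal L_F(X,\Theta)=\sum_i\min\{\delta_i^2,1\},\qquad \mathcal L_B(X,\Theta)=\log\det\frac{X+\Theta}2-\frac12\log\det(X\Theta),$$

where the $\delta_i$ are the eigenvalues of $X-\Theta$. The first loss equals $\|X-\Theta\|_F^2$ when the spectral error is at most one. The second is twice the Bhattacharyya distance between the two Gaussian laws. The target accuracy is

$$\mathcal R=\frac sm+\sum_{(i,j)\in\mathcal A}w(|\Theta_{ij}|)^2 .$$

For $\lambda\asymp\sigma$ we have $\mathcal R=O(s\log\nu/m)$. For the two examples above this improves to the oracle order $s/m$ if all nonzero $|\Theta_{ij}|$ exceed $\varepsilon(\log\nu)^{1/(2-2p)}$.

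Under Assumptions 1.1–1.3, we prove the following with probability at least $1-1/n$.

1. Every stationary point of $(\mathcal P)$ has $\mathcal L_F=O(\mathcal R)$. If $p>0$, it also has $\mathcal L_B=O(\mathcal R)$, and damped inexact reweighting reaches this accuracy from every $X^0\succ0$ at a linear rate that is independent of $n$, $m$ and $d$ (Theorem 3.6). No incoherence or signal-strength condition is needed.
2. Under the additional row-sum and signal-strength conditions of Assumption 3.7, $(\mathcal P)$ has exactly one stationary point, and it has the true graph (Theorem 3.9). Under the same conditions, reweighting with exact subproblem solutions solves the unsmoothed $\ell_p$ problem globally, provided the smoothing is held fixed for logarithmically many steps (Theorem 4.1).

Theorem 4.2 shows that the first conclusion fails for bounded penalties in high dimension.

The main new tool is Proposition 3.1, which replaces the linear noise bound by a capped one, uniformly over an unbounded set of matrices. Its proof combines several known devices. Exploiting positivity to bound lower tails and passing from sparse to general arguments by Maurey's random sparsification [15] both appear in Oliveira [14]. Grothendieck's inequality was used to regularize random matrices in [16], and the Gaussian comparison is in the spirit of [17]. The local construction in Lemma 3.8 follows [18] and [9].

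### 1.1 Notation and preliminaries

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and trace norms. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are entrywise, $\|\cdot\|_0$ counts nonzero entries, and $\|A\|_{\rm row}=\max_i\sum_j|A_{ij}|$. The matrix $A_{\mathcal A}$ agrees with $A$ on $\mathcal A$ and vanishes elsewhere. Positive constants $c,C$ depend only on $\kappa$ and $p$, and may change from line to line. For $K>0$ and symmetric $\Delta\succ-KI$, define the truncation

$$T_K(\Delta)=K\Delta(KI+\Delta)^{-1}=\Delta-\Delta(KI+\Delta)^{-1}\Delta .$$

**Lemma 1.4.** *Under Assumption 1.2, let $\psi(t)=tw(t)$. Then $\psi$ is nondecreasing, $w$ is $(\lambda/\varepsilon)$-Lipschitz, and*

$$\psi(t)\ge\tfrac\lambda2\min\{t,\varepsilon\},\qquad \rho\phi(t)\ge\lambda\varepsilon\log(1+t/\varepsilon),\qquad \psi(t)\ge p\rho\phi(t).$$

*Proof.* The function $(t+\varepsilon)w(t)$ is nondecreasing, and hence so is $\psi$. It also follows that $w(t)\ge\lambda\varepsilon/(t+\varepsilon)$, which gives the first two inequalities. For $t<t'$ it follows that $w(t)-w(t')\le w(t)(t'-t)/(t'+\varepsilon)$, which gives the Lipschitz bound. For the last inequality with $p>0$, integrate $w(x)\le w(t)(t+\varepsilon)^{1-p}(x+\varepsilon)^{p-1}$ over $x\in[0,t]$. □

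We use the following published results.

**(F1) Hanson–Wright inequality [19].** If $\|\Sigma\|_2\le\kappa$, $A$ is a fixed symmetric matrix and $x>0$, then with probability at least $1-2e^{-x}$,
$$|\langle S-\Sigma,A\rangle|\le C\big(\|A\|_F\sqrt{x/m}+\|A\|_2\,x/m\big).$$

**(F2) Warren's bound [20, 21].** A list of $q\ge v$ polynomials of degree at most $D$ in $v$ real variables takes at most $(8eDq/v)^v$ sign vectors in $\{-1,0,1\}^q$.

**(F3) Grothendieck's inequality [22].** For unit vectors $v_i$ and real $A$, $\sum_{ij}A_{ij}\langle v_i,v_j\rangle\le2\max_{x,z\in\{\pm1\}^n}x^TAz$.

**(F4) Sudakov–Fernique inequality [23, Theorem 2.2.3].** If two bounded Gaussian processes have the same mean function, and the increments of the first have smaller variances, then the first has the smaller expected supremum.

## 2 The Reweighting Algorithm

For $X\succ0$ define the weighted $\ell_1$ model and its gap by

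$$Q_X(Y)=f(Y)+\sum_{ij}w(|X_{ij}|)\,|Y_{ij}|,\qquad G(X)=Q_X(X)-\min_{Y\succ0}Q_X(Y).$$

The weights are positive, so the strictly convex function $Q_X$ has compact sublevel sets and a unique minimizer. A point $X$ is *stationary* for $(\mathcal P)$ if $0\in\partial Q_X(X)$, that is, if $G(X)=0$. Every local minimizer is stationary. Concavity of $\phi$ gives

$$F(Y)-F(X)\le Q_X(Y)-Q_X(X). \tag{1}$$

**Algorithm 1** (Damped inexact reweighting)

1. Choose any $X^0\succ0$ and $\alpha,\tau\in(0,1]$. Set $k=0$.
2. Find $Y^k\succ0$ with $Q_{X^k}(X^k)-Q_{X^k}(Y^k)\ge\tau G(X^k)$.
3. Set $X^{k+1}=(1-\alpha)X^k+\alpha Y^k$, increase $k$ by one, and return to step 2.

This is the outer iteration of [1] with two changes. The smoothing parameter is held fixed and absorbed into $\phi$; it is sent to zero in Section 4.1. Also, inexactness is measured by the decrease of the model instead of a subgradient residual, and $\tau=1$ means exact solution. The test in step 2 can be certified by duality, since $\min Q_X\ge n+\log\det V$ for every $V\succ0$ with $|V_{ij}-S_{ij}|\le w(|X_{ij}|)$.

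By (1) and convexity of $Q_{X^k}$,

$$F(X^{k+1})\le F(X^k)-\alpha\tau\,G(X^k). \tag{2}$$

Both the quality of stationary points and the rate of convergence therefore follow from a lower bound on $G$ that holds on the whole cone.

## 3 Convergence

Assumptions 1.1–1.3 are in force throughout this section.

### 3.1 A uniform inequality and well-posedness

The following proposition is the only probabilistic ingredient of the section. It is proved in Appendix A.1.

**Proposition 3.1 (Capped noise bound).** *With probability at least $1-1/n$, the following statements hold.*

*(i) $\|S-\Sigma\|_\infty\le C\sigma$ and $\|(S-\Sigma)_{\mathcal A}\|_F^2\le Cs/m$.*

*(ii) For every $K>0$ and every symmetric $\Delta\succeq-\frac K4I$,*

$$\langle S,\Delta\rangle\ge\langle\Sigma,T_K(\Delta)\rangle-C\sigma\sum_{ij}\min\{|\Delta_{ij}|,K\sigma\}, \tag{3}$$

$$\langle S,\Delta\rangle\ge\langle\Sigma,K\log(I+\Delta/K)\rangle-CK\sigma^2\sum_{ij}\log\Big(1+\frac{|\Delta_{ij}|}{K\sigma}\Big). \tag{4}$$

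We call this event $\mathcal G$ and work on it until the end of Section 4.1. Since $a\log(1+t/a)$ increases with $a$, Lemma 1.4 gives

$$K\sigma^2\log\Big(1+\frac t{K\sigma}\Big)\le\frac\sigma\lambda\,\rho\phi(t)\qquad\text{whenever }K\sigma\le\varepsilon. \tag{5}$$

**Lemma 3.2 (Well-posedness).** *On $\mathcal G$, the function $F$ attains its minimum $F^*$, and $F^*\ge-Cn$.*

*Proof.* Apply (4) and (5) with $\Delta=X$ and $K=4\kappa$. For large $C_0$, the penalty absorbs the last term of (4). Hence $F(X)\ge\sum_i[4\log(1+x_i/(4\kappa))-\log x_i]$, where the $x_i$ are the eigenvalues of $X$. Each summand is bounded below and tends to $+\infty$ at $0$ and at $\infty$. □

### 3.2 A global descent inequality

We show that moving halfway toward a suitable reference matrix decreases the model, up to a residual term. Let $\eta\le1/(24\kappa)$ be a small constant. It is fixed in Proposition 3.4 and depends only on $\kappa$ and $p$. The constants $c,C$ do not depend on $\eta$. Take $C_0\ge1/\eta$ and put

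$$K=M/\eta,\qquad u=K\lambda .$$

Then

$$\sigma\le\eta\lambda,\qquad d\lambda\le\eta,\qquad M\lambda=\eta u,\qquad u\le\varepsilon,\qquad \lambda/\varepsilon\le1/K\le\eta. \tag{6}$$

A symmetric matrix $\Omega$ supported in $\mathcal A$ is *admissible* if

$$\frac1{2\kappa}I\preceq\Omega\preceq2\kappa I,\quad \|\Omega\|_{\rm row}\le2M,\quad \|\Sigma-\Omega^{-1}\|_\infty\le\eta\lambda,\quad \|\Sigma-\Omega^{-1}\|_{\rm row}\le\eta .$$

The matrix $\Theta$ is admissible. An admissible matrix may also depend on the data.

Fix an admissible $\Omega$ and any $X\succ0$. Let $\Delta=X-\Omega$, with eigenvalues $\delta_i>-2\kappa$, and let $\bar X=(X+\Omega)/2$. Define

$$\mathcal S=\{(i,j)\in\mathcal A:|\Delta_{ij}|\le u\},\qquad N=\Delta_{\mathcal S},\qquad \Delta'=\Delta-N,$$

$$E=\sum_i\min\{\delta_i^2,|\delta_i|,K\},\qquad P=\sum_{ij}\psi(|\Delta'_{ij}|).$$

The term $E$ will be supplied by the curvature of $f$, and $P$ by the penalty. We have $\mathcal L_F(X,\Omega)\le E$ and $\|N\|_2\le du\le K/8$, so $\Delta'\succeq-\frac K4I$.

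The next lemma controls all error terms by $E+P$. It is proved in Appendix A.2.

**Lemma 3.3.** *The following bounds hold.*

*(i) $\|N\|_F^2/K\le C\eta(E+P)$.*

*(ii) $\lambda\sum_{(i,j)\notin\mathcal S}\min\{|\Delta_{ij}|,|\Omega_{ij}|\}\le C\eta(E+P)$.*

*(iii) $|\langle\Sigma-\Omega^{-1},T_K(\Delta)-N\rangle|\le C\eta(E+P)$.*

*(iv) $\|T_K(\Delta)-T_K(\Delta')-N\|_*\le C\sqrt\eta\,(E+P)$.*

*(v) If $\|r\|_\infty\le3\lambda$, then $|\langle r,N\rangle|\le C\|r\|_F\sqrt E+C\eta(E+P)$.*

Put $\Lambda=2$ if $p=0$, and $\Lambda=3/p$ if $p>0$.

**Proposition 3.4 (Midpoint descent).** *Let $Z$ be symmetric and supported in $\mathcal A$, with $\|Z\|_\infty\le\lambda$, and let $r=(S-\Omega^{-1}+Z)_{\mathcal A}$. Suppose that numbers $\pi_{ij}$ satisfy*

$$\pi_{ij}\ge\begin{cases}Z_{ij}\Delta_{ij}-\Delta_{ij}^2/K,&(i,j)\in\mathcal S,\\[2pt] \frac14\psi(|\Delta_{ij}|)-\Lambda\lambda\min\{|\Delta_{ij}|,|\Omega_{ij}|\},&(i,j)\notin\mathcal S.\end{cases} \tag{7}$$

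*If $\eta$ is small enough, then on $\mathcal G$,*

$$2[f(X)-f(\bar X)]+\sum_{ij}\pi_{ij}\ \ge\ c\big(E+P+p\,\mathcal L_B(X,\Omega)\big)-C\|r\|_F^2 . \tag{8}$$

*Proof.* **The log-determinant.** Let $z_i\in(-1,1)$ be the eigenvalues of $\bar X^{-1}\Delta/2$, and let $E_0=\sum_i(z_i-\log(1+z_i))\ge0$. Then

$$2[f(X)-f(\bar X)]=\langle S,\Delta\rangle-\langle\bar X^{-1},\Delta\rangle+2E_0. \tag{9}$$

The resolvent identity and $2\Omega\preceq4\kappa I$ give

$$\langle\bar X^{-1},\Delta\rangle=\langle\Omega^{-1},\Delta-\Delta(2\Omega+\Delta)^{-1}\Delta\rangle\le\langle\Omega^{-1},T_{4\kappa}(\Delta)\rangle .$$

For $\delta>-2\kappa$,

$$T_K(\delta)-T_{4\kappa}(\delta)=\frac{(K-4\kappa)\delta^2}{(4\kappa+\delta)(K+\delta)}\ge c\min\{\delta^2,|\delta|,K\}.$$

Therefore

$$\langle\Omega^{-1},T_K(\Delta)\rangle-\langle\bar X^{-1},\Delta\rangle\ge cE. \tag{10}$$

**The sample covariance.** Let $E_\infty=\sum_{\delta_i>2K}\log(1+\delta_i)$. We claim that

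$$\langle S,\Delta'\rangle\ge\langle\Sigma,T_K(\Delta')\rangle+cpE_\infty-C\eta P. \tag{11}$$

For $p=0$, this follows from (3), (6) and Lemma 1.4. For $p>0$, use (4), whose last term is at most $C\eta P$ by (5) and Lemma 1.4. The function $K\log(1+\delta/K)-T_K(\delta)$ is nonnegative. For $\delta\ge K$ it is at least $\frac K4\log(1+\delta/K)\ge\frac14\log(1+\delta)$. By Weyl's inequality, each $\delta_i>2K$ corresponds to an eigenvalue of $\Delta'$ that is at least $\delta_i/2>K$. This proves (11).

Add $\langle S,N\rangle$ to (11), and apply Lemma 3.3(iv) and then (iii). This gives

$$\langle S,\Delta\rangle\ge\langle S-\Omega^{-1},N\rangle+\langle\Omega^{-1},T_K(\Delta)\rangle+cpE_\infty-C\sqrt\eta\,(E+P). \tag{12}$$

**The penalty.** By (7) and Lemma 3.3(i)–(ii),

$$\sum_{ij}\pi_{ij}\ge\langle Z,N\rangle+\tfrac14P-C\eta(E+P). \tag{13}$$

For small $\eta$ we have $\|r\|_\infty\le C\sigma+\eta\lambda+\lambda\le3\lambda$. Combining (9), (10), (12), (13) and Lemma 3.3(v), the left side of (8) is at least

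$$cE+\tfrac14P+2E_0+cpE_\infty-C\sqrt\eta\,(E+P)-C\|r\|_F\sqrt E .$$

We now fix $\eta$ small. By Young's inequality, this expression is at least $c(E+P+E_0+pE_\infty)-C\|r\|_F^2$.

**The loss $\mathcal L_B$.** Let $x_i>-1$ be the eigenvalues of $\Omega^{-1}\Delta$, so that $z_i=x_i/(2+x_i)$. Then

$$2\mathcal L_B(X,\Omega)=-\sum_i\log(1-z_i^2)=E_0+\sum_i\Big[\log\Big(1+\frac{x_i}2\Big)-\frac{x_i}{2+x_i}\Big].$$

Each bracket is at most $C\min\{x_i^2,\log(1+|x_i|)\}$. With both spectra ordered, the min-max principle gives $|x_i|\le2\kappa|\delta_i|$. Hence $\mathcal L_B\le C(E_0+E+E_\infty)$, and (8) follows. □

### 3.3 Global convergence properties

For admissible $\Omega$, define $Z(\Omega)_{ij}=w(|\Omega_{ij}|)\operatorname{sgn}\Omega_{ij}$ and $r(\Omega)=(S-\Omega^{-1}+Z(\Omega))_{\mathcal A}$.

**Proposition 3.5 (Global Łojasiewicz-type inequality).** *On $\mathcal G$, for every admissible $\Omega$ and every $X\succ0$,*

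$$\mathcal L_F(X,\Omega)+p\,\mathcal L_B(X,\Omega)\le C\big(G(X)+\|r(\Omega)\|_F^2\big). \tag{14}$$

*If $p>0$, then also*

$$G(X)\le F(X)-F^*\le C\big(G(X)+\|r(\Omega)\|_F^2\big). \tag{15}$$

*Proof.* Write $r=r(\Omega)$ and take $\pi_{ij}=w(|X_{ij}|)(|X_{ij}|-|\Omega_{ij}|)$. We verify (7) with $Z=Z(\Omega)$, omitting indices.

- The Lipschitz bound on $w$ and convexity of $|\cdot|$ give $\pi\ge Z\Delta-\Delta^2/K$.
- If $|\Delta|\ge4|\Omega|$, then $|X|-|\Omega|\ge|\Delta|/2$ and $|X|\le2|\Delta|$. Hence $\pi\ge\psi(2|\Delta|)/4\ge\psi(|\Delta|)/4$.
- If $|\Delta|<4|\Omega|$, then both $-\pi$ and $\psi(|\Delta|)/4$ are at most $\lambda\min\{|\Delta|,|\Omega|\}$.

Let $\Gamma(X)$ be the left side of (8). Convexity of $|\cdot|$ gives $2G(X)\ge2[Q_X(X)-Q_X(\bar X)]\ge\Gamma(X)$. Thus

$$E+P+p\,\mathcal L_B(X,\Omega)\le C\big(G(X)+\|r\|_F^2\big), \tag{16}$$

which implies (14).

Now let $p>0$. The first inequality in (15) follows from (1). For the second, write

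$$F(X)-F(\Omega)=Q_X(X)-Q_X(\Omega)+\sum_{ij}\beta_{ij},\qquad \beta_{ij}=\rho\phi(|X_{ij}|)-\rho\phi(|\Omega_{ij}|)-\pi_{ij}.$$

On $\mathcal S$ we have $\beta\le\Delta^2/K$. Off $\mathcal S$, if $|X|\ge|\Omega|$, subadditivity of $\phi$ gives $\beta\le\rho\phi(|\Delta|)\le\psi(|\Delta|)/p$. If $|X|<|\Omega|$, then $\beta\le\lambda\min\{|\Delta|,|\Omega|\}$. By Lemma 3.3(i)–(ii) and (16),

$$F(X)-F(\Omega)\le G(X)+C(E+P)\le C\big(G(X)+\|r\|_F^2\big).$$

It remains to bound $F(\Omega)-F^*$. Let $X^*$ be a global minimizer. By (1),

$$F^*-F(\Omega)\ge Q_{X^*}(X^*)-Q_{X^*}(\Omega)=\Gamma(X^*)-2\mathcal L_B(X^*,\Omega).$$

Since $G(X^*)=0$, (8) and (16) show that the right side is at least $-C\|r\|_F^2$. □

We can now prove the main result.

**Theorem 3.6 (All stationary points and all starting points).** *Let Assumptions 1.1–1.3 hold. With probability at least $1-1/n$, the following statements hold, with constants depending only on $\kappa$ and $p$.*

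*(i) Every stationary point $X\succ0$ of $(\mathcal P)$ satisfies*
$$\mathcal L_F(X,\Theta)+p\,\mathcal L_B(X,\Theta)\le C\mathcal R .$$

*(ii) Let $p>0$. Then $F(X)-F^*\le C(G(X)+\mathcal R)$ for all $X\succ0$. Every sequence generated by Algorithm 1, from any $X^0\succ0$, satisfies for all $k\ge0$*

$$F(X^k)-F^*\le(1-c\alpha\tau)^k\big(F(X^0)-F^*\big)+C\mathcal R,$$

$$\mathcal L_F(X^k,\Theta)+\mathcal L_B(X^k,\Theta)\le C(1-c\alpha\tau)^k\big(F(X^0)-F^*\big)+C\mathcal R .$$

*Proof.* Apply Proposition 3.5 with $\Omega=\Theta$. Proposition 3.1(i) gives $\|r(\Theta)\|_F^2\le C\mathcal R$. Statement (i) is then (14) with $G(X)=0$, and the first claim in (ii) is (15). By (2) and (15), the gaps $g_k=F(X^k)-F^*$ satisfy

$$g_{k+1}\le(1-c\alpha\tau)g_k+\alpha\tau\|r(\Theta)\|_F^2 .$$

Iterating gives the bound on $g_k$. The bound on the losses follows from (14) and $G(X^k)\le g_k$. □

For $X^0=I$, Lemma 3.2 gives $F(X^0)-F^*\le Cn$, while $\mathcal R\ge n/m$. Thus, for $p>0$, accuracy $O(\mathcal R)$ is reached after $O((\alpha\tau)^{-1}\log m)$ reweightings.

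### 3.4 Uniqueness and identification of the graph

The additive term in Proposition 3.5 disappears if some admissible matrix is itself stationary. The next assumption guarantees this. Let $\theta_{\min}=\min_{(i,j)\in\mathcal A}|\Theta_{ij}|$.

**Assumption 3.7.** *For some $\gamma\ge1$, with $C_0$ now sufficiently large in terms of $\kappa$, $p$ and $\gamma$:*

*(i) $\|\Sigma\|_{\rm row}\le\gamma$, and $\|U\|_\infty\le\gamma\|(\Sigma U\Sigma)_{\mathcal A}\|_\infty$ for all symmetric $U$ supported in $\mathcal A$;*

*(ii) $w(\theta_{\min}/2)\le\lambda/C_0$.*

Part (i) consists of the two row-sum bounds used in [18], without the irrepresentability condition of that paper. For the log-sum and smoothed $\ell_p$ penalties, part (ii) holds once $\theta_{\min}$ is a large constant multiple of $\varepsilon$. Since $w(t)\ge\lambda\varepsilon/(t+\varepsilon)$ and $\theta_{\min}\le\kappa$, part (ii) implies $\theta_{\min}\ge8\varepsilon$ and $\varepsilon<1$.

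The following lemma is proved in Appendix A.3.

**Lemma 3.8.** *Let Assumption 3.7 hold. There is $b\in(0,\lambda/2]$ such that, on $\mathcal G$, the set*
$$\mathcal N=\{\Theta+U:\ U=U^T=U_{\mathcal A},\ \|U\|_\infty\le b\}$$
*has the following properties.*

*(i) Every $\Omega\in\mathcal N$ is admissible, has the same signs as $\Theta$, and satisfies $\|S-\Omega^{-1}\|_\infty<\lambda/2$.*

*(ii) Let $\tilde Z$ be a continuous map from $\mathcal N$ to symmetric matrices, with $\|\tilde Z\|_\infty\le\lambda/C_0$. Then some $\Omega\in\mathcal N$ satisfies $(S-\Omega^{-1}+\tilde Z(\Omega))_{\mathcal A}=0$.*

*(iii) Let positive symmetric weights $\omega_{ij}$ be at most $\lambda/C_0$ on $\mathcal A$ and at least $\lambda/2$ off $\mathcal A$. Then the minimizer of $f(Y)+\sum_{ij}\omega_{ij}|Y_{ij}|$ belongs to $\mathcal N$.*

**Theorem 3.9 (A unique stationary point).** *Let Assumptions 1.1–1.3 and 3.7 hold. With probability at least $1-1/n$, the following statements hold.*

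*(i) Problem $(\mathcal P)$ has exactly one stationary point $\hat X$ in the positive definite cone. It is the global minimizer, $\operatorname{sgn}\hat X=\operatorname{sgn}\Theta$, and $\|\hat X-\Theta\|_\infty\le\lambda/2$.*

*(ii) If $p>0$, then for every $X^0\succ0$ and every $k\ge0$, Algorithm 1 satisfies*
$$F(X^{k+1})-F^*\le(1-c\alpha\tau)\big(F(X^k)-F^*\big),\qquad \min\{\|X^k-\hat X\|_F^2,1\}\le C\big(F(X^k)-F^*\big).$$

*(iii) If $p>0$ and $\tau=1$, then $\|X^k-\Theta\|_\infty\le\varepsilon$ and $\operatorname{sgn}Y^k=\operatorname{sgn}\Theta$ for all*
$$k\ge k_0:=\Big\lceil\frac C\alpha\log\Big(2+\frac{F(X^0)-F^*}{\varepsilon^2}\Big)\Big\rceil .$$

*Proof.* (i) On $\mathcal N$, the entries in $\mathcal A$ have magnitude at least $\theta_{\min}/2$. So Lemma 3.8(ii) applies to $\tilde Z=Z$ and gives $\hat X\in\mathcal N$ with $r(\hat X)=0$. By (14), every stationary point equals $\hat X$. A global minimizer exists and is stationary, so it is $\hat X$.

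(ii) Apply (2), (14) and (15) with $\Omega=\hat X$.

(iii) By (ii), $\|X^k-\hat X\|_F\le\varepsilon/2$ for $k\ge k_0$, and hence $\|X^k-\Theta\|_\infty\le\varepsilon$. The weights are then at most $w(\theta_{\min}/2)$ on $\mathcal A$ and at least $w(\varepsilon)\ge\lambda/2$ off $\mathcal A$. Lemma 3.8(iii) gives $Y^k\in\mathcal N$. □

Identification is stated for $Y^k$ because, when $\alpha<1$, an entry of $X^k$ outside $\mathcal A$ is only multiplied by $1-\alpha$ at each of these steps.

## 4 The Unsmoothed ℓ_p Problem and Bounded Regularizers

### 4.1 Nonconvex ℓ_p-regularized log-determinant problems

The main example in [1] is

$$\min_{X\succ0}\ F_0(X)=f(X)+\rho\sum_{ij}|X_{ij}|^p,\qquad 0<p<1. \tag{17}$$

Its penalty has infinite slope at zero, so the best diagonal matrix is always a local minimizer. Local optimality therefore says little about accuracy. Nevertheless, reweighting finds the global minimizer if the smoothing is not removed too early.

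**Theorem 4.1 (Global solution of the ℓ_p problem).** *Let $\phi(t)=(t+\varepsilon)^p-\varepsilon^p$ with $0<p<1$, so that $\lambda=\rho p\varepsilon^{p-1}$. Let Assumptions 1.1–1.3 and 3.7 hold. With probability at least $1-1/n$, the following statements hold.*

*(i) Problem (17) has a unique global minimizer $\hat X_0$, and $\operatorname{sgn}\hat X_0=\operatorname{sgn}\Theta$.*

*(ii) Run Algorithm 1 from any $X^0\succ0$ with $\tau=1$ and weights $\rho p(|X^k_{ij}|+\varepsilon_k)^{p-1}$. Let $\varepsilon_k=\varepsilon$ for $k<k_0$, with $k_0$ as in Theorem 3.9, and let $\varepsilon_k\in(0,\varepsilon]$ afterwards. Then for $k\ge k_0$,*
$$\|X^{k+1}-\hat X_0\|_F\le\Big(1-\frac\alpha2\Big)\|X^k-\hat X_0\|_F+\frac\alpha2\sqrt s\,\varepsilon_k .$$
*In particular, $X^k\to\hat X_0$ if $\varepsilon_k\to0$, and the convergence is R-linear if $\varepsilon_k$ decays geometrically.*

*Proof.* (i) Let $w_0(t)=\rho pt^{p-1}$. Then $w_0\ge w$, and $w_0(t)=w(t-\varepsilon)$ for $t\ge\varepsilon$. On $\mathcal N$, define $\tilde Z(\Omega)_{ij}=w_0(|\Omega_{ij}|)\operatorname{sgn}\Omega_{ij}$ for $(i,j)\in\mathcal A$, and zero elsewhere. These entries are bounded by $w(\theta_{\min}/2)$. Lemma 3.8(ii) therefore gives $\hat X_0\in\mathcal N$ with zero residual.

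We apply Proposition 3.4 with $\Omega=\hat X_0$, $Z=\tilde Z(\hat X_0)$ and $\pi_{ij}=2\rho(|X_{ij}|^p-|\bar X_{ij}|^p)$. Note that $|\Omega_{ij}|\ge7\varepsilon$ on $\mathcal A$. We verify (7), omitting indices.

- On $\mathcal S$, the segment from $\Omega$ to $X$ lies in $\{|t|\ge\varepsilon\}$, where the second derivative of $\rho|t|^p$ is at most $\lambda/\varepsilon$ in magnitude. The mean value theorem gives $\pi\ge Z\Delta-\Delta^2/K$.
- If $|\Delta|\ge2|\Omega|$, then $|X|-|\bar X|=|\Delta|/2$ and $|X|\le2|\Delta|$. Concavity gives $\pi\ge w(2|\Delta|)|\Delta|\ge\psi(|\Delta|)/2$.
- If $|\Delta|<2|\Omega|$, we claim that $\pi\ge-\lambda|\Delta|/p$. When $|\bar X|\ge\varepsilon$, use $x^p-y^p\le x^{p-1}(x-y)$ for $x\ge y\ge0$. When $|\bar X|<\varepsilon$, use $\pi\ge-2\rho\varepsilon^p$ and $|\Delta|\ge2\varepsilon$. Since $|\Delta|\le2\min\{|\Delta|,|\Omega|\}$, the claim gives (7) with $\Lambda=3/p$.

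Thus $F_0(X)>F_0((X+\hat X_0)/2)$ for every $X\ne\hat X_0$. Repeated halving and continuity give $F_0(X)>F_0(\hat X_0)$.

(ii) Theorem 3.9(iii) gives $\|X^{k_0}-\Theta\|_\infty\le\varepsilon$. Suppose that $\|X^k-\Theta\|_\infty\le\varepsilon$. The weights are then at least $w_0(2\varepsilon)\ge\lambda/2$ off $\mathcal A$, and at most $w_0(\theta_{\min}-\varepsilon)\le\lambda/C_0$ on $\mathcal A$. Hence $Y^k\in\mathcal N$, and $\|X^{k+1}-\Theta\|_\infty\le\varepsilon$ by convexity. So this bound holds for all $k\ge k_0$.

Both $Y^k$ and $\hat X_0$ are supported in $\mathcal A$, have the same signs, and are at most $2\kappa I$. Subtract their optimality equations on $\mathcal A$ and use the Lipschitz bound for $w_0$ on $[\varepsilon,\infty)$. This gives

$$\frac{\|Y^k-\hat X_0\|_F^2}{4\kappa^2}\le\langle\hat X_0^{-1}-(Y^k)^{-1},Y^k-\hat X_0\rangle\le\frac\lambda\varepsilon\big(\|X^k-\hat X_0\|_F+\sqrt s\,\varepsilon_k\big)\|Y^k-\hat X_0\|_F .$$

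For large $C_0$ we have $4\kappa^2\lambda/\varepsilon\le1/2$, and the damped update gives the stated recursion. □

### 4.2 Bounded regularizers have inaccurate local minimizers

Assumption 1.2 keeps $tw(t)$ bounded away from zero for large $t$. Some condition of this kind is necessary. The next theorem is proved in Appendix A.4.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let $\Sigma=I$, and let $\phi\in\mathcal C^1([0,\infty))$ be concave and nondecreasing with $\phi(0)=0$. Suppose that $w(0)\ge C\sigma$ and that, for some $t_0\ge1$,*

$$tw(t)\le\frac1{50m^2}\quad\text{for all }t\ge t_0,\qquad C\log n\le m\le\frac n{C\sqrt{t_0}\,\log n}.$$

*Then, with probability at least $1-1/n$, problem $(\mathcal P)$ has a local minimizer $X$ with $\mathcal L_F(X,I)\ge n/80$.*

For SCAD and MCP penalties that are constant on $[1,\infty)$, take $t_0=1$. The Geman, arctan and exponential penalties in [1, Table 3], with scale parameter $\varpi$, satisfy $w(t)\le\rho\varpi/t^2$. If $\rho\varpi\le1$, take $t_0=50m^2$. For the same model, Theorem 3.6 with $\lambda\asymp\sigma$ bounds the loss of every log-sum or smoothed $\ell_p$ stationary point by $O(n\log n/m)$.

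## 5 Conclusion

For sparse, well-conditioned Gaussian models with $m\gtrsim d^2\log n$, suitably tuned log-sum and smoothed $\ell_p$ penalties make every stationary point accurate with high probability. For smoothed $\ell_p$ penalties, a proved global inequality takes the place of the assumed Kurdyka–Łojasiewicz exponent and gives a dimension-free rate down to the statistical error. Under Assumption 3.7 it gives convergence to the global minimizer.

Without Assumption 3.7, our losses cap or logarithmically weight large eigenvalues, so they do not imply spectral norm consistency when $\mathcal R$ is large. The rates count reweighting steps and not inner iterations, and the constants have not been optimized. We do not know whether the factor $M$ in Assumption 1.3 can be removed.

## A Auxiliary proofs

### A.1 Proof of Proposition 3.1

Write $\Xi=S-\Sigma$. Assumption 1.3 gives $d\sigma\le C_0^{-2}$, and in particular $\sigma\le1$.

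**Statement (i).** By (F1) with $x=6\log\nu$, we have $\|\Xi\|_\infty\le C\sigma$ except with probability $1/(4\nu)$. On this event $\|\Xi_{\mathcal A}\|_2\le Cd\sigma\le1$.

For $R>0$, let $\mathcal K$ be the set of symmetric $U$ supported in $\mathcal A$ with $\|U\|_F\le R$ and $\|U\|_2\le1$. This symmetric convex body has a $1/2$-net of size at most $5^s$ in its own norm. By (F1) with $x=4s$, except with probability $2e^{-2s}\le1/(2n)$,

$$\sup_{U\in\mathcal K}\langle\Xi,U\rangle\le C_1\big(R\sqrt{s/m}+s/m\big),$$

where $C_1\ge1$ depends only on $\kappa$. For $R=2C_1\sqrt{s/m}$, the right side is less than $R^2$. If $\|\Xi_{\mathcal A}\|_F\ge R$, then $U=R\,\Xi_{\mathcal A}/\|\Xi_{\mathcal A}\|_F$ lies in $\mathcal K$ and has $\langle\Xi,U\rangle\ge R^2$, a contradiction.

**Statement (ii).** The proof has four steps.

*Step 1: sparse matrices.* We show that, after excluding a further event of probability $1/(4\nu)$,

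$$\langle S,Y\rangle\ge\langle\Sigma,T_1(Y)\rangle-C\sigma^2\|Y\|_0\qquad\text{for all symmetric }Y\succeq-\tfrac12I. \tag{18}$$

Fix a symmetric support with $j\ge1$ entries. For $Y\succeq-\frac12I$ supported there, let $A=T_2(Y)=2I-4(2I+Y)^{-1}$, so that $\|A\|_2\le2$. Multiplication by $\det(2I+Y)>0$ turns $A_{ab}-t$ into a polynomial of degree at most $n$ in at most $j$ variables. Let $t$ range over the multiples of $\nu^{-3}$ in $[-2,2]$. This gives at most $5\nu^5$ polynomials. By (F2), they take at most $(40e\nu^6)^j\le\nu^{13j}$ sign vectors.

Choose one matrix $A$ for each sign vector that occurs. These matrices form a deterministic entrywise $\nu^{-3}$-net of the family, although $Y$ itself is unbounded. There are at most $\nu^{2j}$ supports of size $j$. Apply (F1) to all net points with $x=20j\log\nu$. The total failure probability is at most $\sum_{j\ge1}2\nu^{-5j}\le1/(4\nu)$.

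Passing to a net point changes $\langle\Xi,A\rangle$ by at most $C\sigma/\nu\le C\sigma^2$, and changes $\|A\|_F$ by at most $\sigma$. Hence

$$|\langle\Xi,A\rangle|\le C\big(\sigma\sqrt j\,\|A\|_F+\sigma^2j\big)$$

for the whole family. Now $S\succeq0$, $Y\succeq A$ and $A-T_1(Y)\succeq A^2/4$. Therefore

$$\langle S,Y\rangle\ge\langle S,A\rangle\ge\langle\Sigma,T_1(Y)\rangle+\frac{\|A\|_F^2}{4\kappa}-C\big(\sigma\sqrt j\,\|A\|_F+\sigma^2j\big),$$

and Young's inequality gives (18). The excluded events have total probability at most $1/n$. From now on $S$ is fixed outside them.

*Step 2: random sparsification.* By homogeneity it suffices to prove (3) for $K=1$. Fix $\Delta\succeq-\frac14I$ and put $v=\sigma\sum_{ij}\min\{|\Delta_{ij}|,\sigma\}$.

Independently for each $i\le j$ with $|\Delta_{ij}|\le\sigma$, replace $\Delta_{ij}=\Delta_{ji}$ by $\sigma\operatorname{sgn}\Delta_{ij}$ with probability $|\Delta_{ij}|/\sigma$, and by zero otherwise. Call the result $\Delta+U$. With $\mathbb E$ denoting expectation over this auxiliary randomness,

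$$\mathbb EU=0,\qquad \mathbb E\|U\|_F^2\le v,\qquad \sigma^2\,\mathbb E\|\Delta+U\|_0=v. \tag{19}$$

*Step 3: a diagonal correction.* The matrix $\Delta+U$ may violate the lower bound required in (18). We repair this by a diagonal matrix of small trace. Semidefinite duality, with both problems strictly feasible, gives

$$\min\{\operatorname{tr}D:\ D\succeq0\text{ diagonal},\ U+\tfrac18I+D\succeq0\}=\max\{-\langle U+\tfrac18I,J\rangle:\ J\succeq0,\ J_{ii}\le1\}.$$

Write $J_{ij}=a_ia_j\langle v_i,v_j\rangle$ with $a_i\in[0,1]$ and unit vectors $v_i$. By (F3), the common value is at most

$$\Psi(U)=\max_{x,z\in[-1,1]^n}\Big\{2x^TUz-\frac{\|x\|^2+\|z\|^2}{16}\Big\}.$$

Let $B=U-U'$, where $U'$ is an independent copy of $U$. The function $\Psi$ is convex, and the upper triangular entries of $B$ are independent and symmetric. Two applications of Jensen's inequality give

$$\mathbb E\Psi(U)\le\mathbb E\Psi(B)\le\mathbb E\Psi\big(\sqrt{\pi/2}\,(g_{ij}B_{ij})_{ij}\big),$$

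where the $g_{ij}=g_{ji}$, $i\le j$, are independent standard normal variables.

Condition on $B$ and put $b_i^2=\sum_jB_{ij}^2$. On $[-1,1]^n\times[-1,1]^n$, the increments of $\sum_{ij}g_{ij}B_{ij}x_iz_j$ have variance at most $4\sum_ib_i^2[(x_i-x_i')^2+(z_i-z_i')^2]$. By (F4), with new independent standard normal variables $g_i,g_i'$, the conditional expectation is at most

$$\mathbb E_g\max_{x,z}\sum_i\Big\{Cb_i(g_ix_i+g_i'z_i)-\frac{x_i^2+z_i^2}{16}\Big\}\le C\sum_ib_i^2 .$$

Thus a minimizing $D$ has $\mathbb E\operatorname{tr}D\le Cv$. Setting its entries below $1/8$ to zero, we obtain a diagonal $D\succeq0$ with

$$U+D\succeq-\tfrac14I,\qquad \|D\|_0\le8\operatorname{tr}D,\qquad \mathbb E\operatorname{tr}D\le Cv. \tag{20}$$

*Step 4: averaging.* Let $V=U+2D$ and $Y=\Delta+V$. Then $Y\succeq-\frac12I+D$, so (18) applies. Put $R=(I+\Delta)^{-1}$ and $R'=(I+Y)^{-1}$. We have $\|R\|_2\le4/3$, $R'\preceq(\frac12I+D)^{-1}$, and

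$$T_1(Y)-T_1(\Delta)=RVR-RVR'VR,\qquad VR'V\preceq2UR'U+8DR'D\preceq4U^2+8D .$$

Consequently,

$$\langle\Sigma,T_1(Y)\rangle\ge\langle\Sigma,T_1(\Delta)\rangle+\langle R\Sigma R,U\rangle-C\big(\|U\|_F^2+\operatorname{tr}D\big).$$

Since $S_{ii}\le C$, we also have $\langle S,Y\rangle\le\langle S,\Delta\rangle+\langle S,U\rangle+C\operatorname{tr}D$. Insert both bounds in (18) and take expectations. The terms linear in $U$ vanish, and (19)–(20) give $\langle S,\Delta\rangle\ge\langle\Sigma,T_1(\Delta)\rangle-Cv$. This is (3).

Finally, integrate (3) at level $K'$ against the probability density $K/K'^2$ on $[K,\infty)$. We have

$$\int_K^\infty T_{K'}(\delta)\frac K{K'^2}\,dK'=K\log(1+\delta/K),\qquad \min\{t,K'\sigma\}\le2\sigma\,T_{K'}(t/\sigma).$$

This gives (4). □

### A.2 Proof of Lemma 3.3

Write $\Delta=\Delta^b+L$, where $L\succeq0$ is the spectral part of $\Delta$ with eigenvalues above $1$. Let $H=\sum_i\min\{L_{ii},u\}$. We will use

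$$\|\Delta^b\|_F^2\le2\kappa E,\qquad \lambda\sum_{ij}\min\{|\Delta'_{ij}|,u\}\le2P,\qquad |L_{ij}|\le\max\{L_{ii},L_{jj}\}.$$

In particular,

$$|N_{ij}|\le|\Delta^b_{ij}|+\min\{|L_{ij}|,u\},\qquad \sum_{(i,j)\in\mathcal A}\min\{|L_{ij}|,u\}\le2dH. \tag{21}$$

**(i)** By (21) and (6),

$$\|N\|_F^2/K\le4\kappa\eta E+4\eta H. \tag{22}$$

To bound $H$, split $L=L_1+L_2$, where $L_2$ carries the eigenvalues above $K$. Then

$$\operatorname{tr}L_1\le E,\qquad K\operatorname{rank}L_2\le E,\qquad \|\Delta-L_2\|_F^2\le KE .$$

Multiply $L_2$ on both sides by a diagonal matrix with entries in $(0,1]$, so that the result $L'$ has diagonal entries $\min\{(L_2)_{ii},u\}$. Then $L'\succeq0$, its rank is that of $L_2$, and

$$|L'_{ij}|\le\min\{|(L_2)_{ij}|,u\}\le|(\Delta-L_2)_{ij}|+|N_{ij}|+\min\{|\Delta'_{ij}|,u\}.$$

It follows that

$$\operatorname{tr}L'\le\sqrt{\operatorname{rank}L_2}\,\|L'\|_F\le K\operatorname{rank}L_2+\|L'\|_F^2/K\le4E+6P+3\|N\|_F^2/K .$$

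Since $H\le\operatorname{tr}L_1+\operatorname{tr}L'$ and $\eta\le1/24$, (22) gives

$$H\le C(E+P). \tag{23}$$

Substituting in (22) proves (i).

**(ii)** Only entries with $|\Delta_{ij}|>u$ contribute. For each of them, $|\Delta^b_{ij}|$ or $|L_{ij}|$ is at least $|\Delta_{ij}|/2$. Hence

$$\min\{|\Delta_{ij}|,|\Omega_{ij}|\}\le4(\Delta^b_{ij})^2/u+2\min\{|L_{ij}|,|\Omega_{ij}|\}.$$

By (6),

$$\lambda\sum_{ij}\min\{|L_{ij}|,|\Omega_{ij}|\}\le2\lambda\sum_i\min\{dL_{ii},2M\}\le4\eta H .$$

Now use $\lambda/u\le\eta$ and (23).

**(iii)** Let $B=\Sigma-\Omega^{-1}$. Comparing eigenvalues gives $\|T_K(\Delta)-\Delta^b\|_*\le2E$, and $\|B\|_2\le\|B\|_{\rm row}\le\eta$. It remains to bound $\langle B,\Delta^b-N\rangle$. We have $\Delta^b-N=\Delta'-L$ and $|N_{ij}|\le u$. Treating the cases $|\Delta^b_{ij}|\ge u$ and $|\Delta^b_{ij}|<u$ separately,

$$|\Delta^b_{ij}-N_{ij}|\le2(\Delta^b_{ij})^2/u+2\min\{|\Delta'_{ij}|,u\}+2\min\{|L_{ij}|,u\}.$$

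Use $\|B\|_\infty\le\eta\lambda$ for the first two terms and $\|B\|_{\rm row}\le\eta$ for the third. The total is at most $C\eta(E+P+H)$.

**(iv)** Let $T=T_K(\Delta)$ and $T'=T_K(\Delta')$. The resolvent identity gives

$$T-T'=(I-T'/K)\,N\,(I-T/K),$$

and both outer factors have spectral norm at most $4/3$. Hence $\|T'\|_F\le\|T\|_F+2\|N\|_F$, and

$$\|T-T'-N\|_*\le C\big(\|T\|_F+\|N\|_F\big)\|N\|_F/K .$$

Since $\|T\|_F^2\le2KE$, the claim follows from (i).

**(v)** By (21), $|\langle r,N\rangle|\le\|r\|_F\|\Delta^b\|_F+6d\lambda H$. Apply (6) and (23). □

### A.3 Proof of Lemma 3.8

On $\mathcal G$ we have $\|S-\Sigma\|_\infty\le C_1\lambda/C_0$, with $C_1$ depending only on $\kappa$. Set $b=2\gamma(C_1+1)\lambda/C_0$. Both $b/\lambda$ and $db$ can be made arbitrarily small by increasing $C_0$.

(i) Let $\Omega=\Theta+U\in\mathcal N$. Then $\|U\|_2\le\|U\|_{\rm row}\le db$, and a Neumann series gives $\|\Omega^{-1}\|_{\rm row}\le2\gamma$. From $\Sigma-\Omega^{-1}=\Sigma U\Omega^{-1}$ we obtain

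$$\|\Sigma-\Omega^{-1}\|_\infty\le2\gamma^2b,\qquad \|\Sigma-\Omega^{-1}\|_{\rm row}\le2\gamma^2db .$$

Together with $b<\theta_{\min}$, these bounds prove (i) for large $C_0$.

(ii) Write $\Omega^{-1}=\Sigma-\Sigma U\Sigma+R(U)$, where $R(U)=\Sigma U\Sigma U\Omega^{-1}$ satisfies $\|R(U)\|_\infty\le2\gamma^3db^2$. The required equation is

$$(\Sigma U\Sigma)_{\mathcal A}=\big(R(U)-(S-\Sigma)-\tilde Z(\Theta+U)\big)_{\mathcal A}.$$

By Assumption 3.7(i), the linear map on the left is invertible on symmetric matrices supported in $\mathcal A$. Applying its inverse to the right side gives a continuous function of $U$ whose entries are bounded by $2\gamma^4db^2+b/2\le b$. Brouwer's theorem gives a fixed point.

(iii) Apply (ii) to the constant map $\tilde Z_{ij}=\omega_{ij}\operatorname{sgn}\Theta_{ij}$. By (i), the resulting $\Omega$ satisfies all optimality conditions of the strictly convex weighted problem. □

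### A.4 Proof of Theorem 4.2

Let $x_1,\dots,x_n\in\mathbb R^m$ be the columns of the data matrix. They are independent standard Gaussian vectors, and $S_{ij}=\langle x_i,x_j\rangle/m$. By (F1), except with probability $1/(4n)$,

$$\|S-I\|_\infty\le\tfrac12\min\{w(0),1\}. \tag{24}$$

*Step 1: nearly singular blocks.* Fix $J=\lfloor n/(2m)\rfloor$ disjoint groups of $m-1$ indices. The remaining indices, at least $n/2$ of them, form a pool. For a group $V$, let $v_0$ be a unit normal to the span of $(x_i)_{i\in V}$, and let $(q_i)_{i\in V}$ be the dual basis in that span. Put $a=1/(16m\sqrt{t_0})$. Join $V$ to a pool index $j$ if

$$|\langle x_j,v_0\rangle|\le a\qquad\text{and}\qquad|\langle x_j,q_i\rangle|\ge\frac{\|q_i\|}{2m}\quad\text{for all }i\in V .$$

Conditionally on the vectors of $V$, the two conditions are independent. The first has probability at least $0.7a$, and the second at least $0.6$ by a union bound. So each pool index is joined to $V$ independently with probability at least $0.4a$.

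Conditionally on $x_j$ with $\|x_j\|^2\ge m/2$, the groups are independent. Each is joined to $j$ with probability at most $2a$, because a coordinate of a uniform unit vector in $\mathbb R^m$ has density at most $\sqrt{m/(2\pi)}$.

Both $an$ and $m$ are at least a large multiple of $\log n$. Chernoff's bound shows that, outside an event of probability $1/(4n)$ and on (24), every group has degree at least $an/10$ and every pool index has degree at most $an/10$. By Hall's theorem, each group can be matched to its own pool index. This gives $J$ disjoint blocks of size $m$.

*Step 2: a local minimizer in each block.* Consider a block $V\cup\{j\}$. Let $X_0$ be the inverse of the corresponding submatrix of $S$, which exists almost surely. The block inverse formula gives

$$X_0/m=\begin{pmatrix}(\langle q_i,q_{i'}\rangle)_{i,i'\in V}&0\\0&0\end{pmatrix}+\beta\beta^T,\qquad \beta_i=-\frac{\langle x_j,q_i\rangle}{\langle x_j,v_0\rangle},\quad\beta_j=\frac1{\langle x_j,v_0\rangle}.$$

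Here $|\beta_i|\ge8\sqrt{t_0}\,\|q_i\|$, $|\beta_j|\ge1/a$ and $m\|q_i\|^2\ge1/S_{ii}\ge1/2$. Thus, for all indices $i,i'$ in the block,

$$(X_0)_{ii}\ge32t_0,\qquad |(X_0)_{ii'}|\ge\tfrac12\sqrt{(X_0)_{ii}(X_0)_{i'i'}} .$$

Consider the ellipsoid $\|X_0^{-1/2}(X-X_0)X_0^{-1/2}\|_F\le1/4$. In it, each entry of $X$ differs from that of $X_0$ by at most half the magnitude of the latter. Each of the $m^2$ penalty terms therefore changes by at most $\sup_{t\ge t_0}tw(t)$, for a total of at most $1/50$.

On the boundary of the ellipsoid, the smooth part of the block objective exceeds its value at $X_0$ by at least $1/40$. This follows from $e-\log(1+e)\ge2e^2/5$ for $|e|\le1/4$. Hence the block objective has a local minimizer in the interior, and this minimizer is at least $\frac34X_0$.

*Step 3: assembly.* Form a block diagonal matrix $X^\sharp$ from these minimizers and from a scalar minimizer for each unused index. Write a nearby matrix as $X_b+O$, where $X_b$ is block diagonal and $O$ vanishes on the blocks. By convexity and (24),

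$$f(X_b+O)\ge f(X_b)+\langle S,O\rangle\ge f(X_b)-\tfrac12w(0)\|O\|_1 .$$

For small $O$, its penalty is at least $\frac12w(0)\|O\|_1$. So $X^\sharp$ is a local minimizer of $F$.

The Marchenko–Pastur law with ratio one [24] gives mass greater than $0.3$ to $[0,1/4]$. For large $m$, the submatrix of $S$ on a group therefore has at least $m/10$ eigenvalues in this interval with probability at least $3/4$. The groups are independent, so at least $J/2$ of them have this property, except with probability $1/(4n)$. By interlacing, each corresponding block of $X^\sharp$ has at least $m/10$ eigenvalues that are at least $3$. Hence $\mathcal L_F(X^\sharp,I)\ge Jm/20\ge n/80$. □
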